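\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\jmp}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tang}{\mathsf{tang}}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\ul}{\underline}
\newcommand{\m}{\mathbf}
\newcommand{\Qb}{\overline{Q}}

\begin{document}
\title[A short proof of uniform preconditioning for HDG]{A short proof of uniform block-diagonal preconditioning for divergence-conforming HDG methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the block-diagonal preconditioner of Fu and Kuang for condensed $H(\mathrm{div})$-conforming HDG discretizations of generalized Stokes flow and linear elasticity is uniform in the mesh size and the model parameters. We assume constant coefficients, homogeneous Dirichlet conditions, quasi-uniform meshes, and a polytopal domain that is convex or, more generally, star-shaped with respect to a ball. The main estimate, for the Schur complement, is deduced from the classical parameter-free inf-sup condition by mollifying one divergence-free field. It needs no elliptic regularity, no negative-norm bound for the Bogovskii operator, and no duality theory for sums of Hilbert spaces.
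\end{abstract}
\maketitle

\section{Introduction}

Static condensation reduces a divergence-conforming hybridizable discontinuous Galerkin (HDG) scheme \cite{Lehrenfeld} to a saddle point system for facet velocities and one pressure per element. For the generalized Stokes and linear elasticity equations, Fu and Kuang \cite{FK} proposed a block-diagonal preconditioner for this system. Its velocity block is an auxiliary space preconditioner \cite{Xu,Fu}, and its pressure block extends that of Cahouet and Chabard \cite{CC}. Their main theorem says that the pressure block is spectrally equivalent to the Schur complement, uniformly in the mesh size and the model parameters.

The difficulty in results of this kind is the lower bound. It requires one test velocity with prescribed divergence that is controlled in $L^2$ and in $H^1_0$ simultaneously. The early analyses \cite{BP,MW,OPR} rely on $H^2$ regularity for the Stokes problem. Mardal, Sch\"oberl and Winther \cite{MSW} treated all Lipschitz domains by using that the Bogovskii singular integral operator is bounded both from $L^2_0$ to $H^1_0$ and from the dual of $H^1\cap L^2_0$ to $L^2$. Their argument is brief once this pair of bounds is granted, but the pair of bounds contains the difficulty. The proof in \cite{FK} combines two separate inf-sup conditions through sums and intersections of Hilbert spaces. Henr\'iquez, Lee and Rhebergen \cite[Remark 2]{HLR} recently pointed out, for a related HDG scheme, that two separate conditions do not yield the uniform one by abstract arguments alone. Their own proof uses both Bogovskii bounds, an $L^2$-bounded commuting projection, and separate arguments for two regimes of the mesh size.

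In this paper, we prove the theorem of \cite{FK} from the classical inf-sup condition \eqref{lbb}, which involves no parameter. Two fields with the required divergence are readily available. A lowest order Raviart--Thomas field $w$ has the right $L^2$ bound, and the field $v$ given by \eqref{lbb} has the right $H^1_0$ bound. Their difference is divergence-free, and remains so under a dilation followed by a convolution, an operation we call $G$. The field
\[
z=v+G(w-v)
\]
therefore has the same divergence, and it inherits the fine scales of $v$ and the coarse scales of $w$. Its canonical linear interpolant is the test velocity, in every regime of the mesh size. We keep the setting of \cite{FK}: constant coefficients, homogeneous Dirichlet conditions and quasi-uniform meshes. Convexity is relaxed to star-shapedness with respect to a ball.

The ingredients have a history. Dilation and mollification are the classical means of approximating divergence-free fields \cite{ACM,Galdi}, and they underlie commuting smoothers \cite{EG}. The optimal splitting of the pressure appears in \cite{OPR,FK,HLR}, and the field $w$ appears in \cite{FK}. Sum-norm estimates for steady flow in narrow domains are derived from local inf-sup conditions in \cite{SKKM,XXG}. The statement of Lemma~\ref{lem:glue} also follows from the Bogovskii bounds used in \cite{MSW}. Our contribution is its elementary proof by the formula above, and the resulting proof of the discrete theorem.

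Section~\ref{sec:scheme} describes the scheme and its condensation. Section~\ref{sec:prec} treats the two blocks of the preconditioner, with the main proof in Section~\ref{sec:schur}. Section~\ref{sec:end} concludes.

\section{The $H(\mathrm{div})$-conforming HDG scheme}\label{sec:scheme}

\subsection{Notation and finite element spaces}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope that is star-shaped with respect to an open ball $B\subset\Omega$. Thus
\begin{equation}\label{star}
(1-t)\overline\Omega+tB\subset\Omega,\qquad 0<t\le1 .
\end{equation}
Every convex polytope has this property. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and use subscripts for other sets. The classical inf-sup condition \cite[Chapter I, Corollary 2.4]{GR} states that for every $f\in L^2(\Omega)$ of mean zero there is $v\in H^1_0(\Omega)^d$ with
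\begin{equation}\label{lbb}
\dv v=f,\qquad \|\nabla v\|\le C_\Omega\|f\| .
\end{equation}

Let $\Th$ be a conforming, shape-regular, quasi-uniform simplicial mesh of size $h$, with facets $\Eh$ and interior facets $\Eh^o$. An interior facet carries a unit normal $n$ pointing from $K^+$ to $K^-$, and $\jmp q=q^+-q^-$. The tangential part of a vector is $\tang\,v=v-(v\cdot n)n$. Derivatives of discrete functions are taken elementwise.

Fix $k\ge1$. We use the following spaces.
\begin{itemize}
\item $V_h$ is the Brezzi--Douglas--Marini space $\mathrm{BDM}_k$, with zero normal trace on $\partial\Omega$.
\item $\widehat V_h$ consists of the tangential fields on $\Eh$ that vanish on $\partial\Omega$ and have degree at most $k-1$ on each facet. For $k=1$, $d=3$, the local space is enlarged to the rigid motions of the facet. The facetwise $L^2$ projection onto the local spaces is denoted by $P$.
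\item $Q_h=\Qb_h\oplus Q_h^o$ is the space of piecewise polynomials of degree at most $k-1$, split into piecewise constants and functions of mean zero on each element. A subscript $0$ indicates mean zero on $\Omega$.
\end{itemize}
As in \cite{FK}, the hierarchical basis of \cite[Section 2.2.4]{Lehrenfeld} splits each $v\in V_h$ as $v^\partial+v^o\in V_h^\partial\oplus V_h^o$. Here $V_h^o$ consists of the element bubbles with zero normal trace, $V_h^\partial$ contains all piecewise linear fields of $V_h$, and
\begin{equation}\label{split}
\dv V_h^\partial\subset\Qb_h,\qquad \dv V_h^o=Q_h^o .
\end{equation}
The bases of $V_h$ and $\widehat V_h$ are mapped from reference elements, so they are $L^2$-stable by scaling. In particular $\|v^\partial\|\lesssim\|v\|$.

Constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $k$, the mesh regularity constants, and the penalty $\alpha$ below. Between symmetric matrices, these symbols compare quadratic forms.

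\subsection{The model problem and its discretization}
Let $\mu>0$, $\tau\ge0$ and $0<\lambda\le\infty$ be constants, and put $\nu=2\mu$. With $D$ the symmetric gradient, the problem is
\[
\tau u-\nu\dv Du+\nabla p=g,\qquad \dv u+\lambda^{-1}p=0\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0 .
\]
Write $\ul v=(v,\widehat v)\in\ul V_h:=V_h\times\widehat V_h$ and $\delta\ul v=\tang(v-\widehat v)$. The scheme seeks $(\ul u,p)\in\ul V_h\times Q_{h,0}$ such that
\[
a(\ul u,\ul v)-(p,\dv v)=(g,v),\qquad -(q,\dv u)-\lambda^{-1}(p,q)=0
\]
for all $(\ul v,q)\in\ul V_h\times Q_{h,0}$, where
\begin{align*}
a(\ul u,\ul v)=\tau(u,v)+\nu\sum_{K\in\Th}\Big[(Du,Dv)_K&-\langle (Du)n,\delta\ul v\rangle_{\partial K}-\langle (Dv)n,\delta\ul u\rangle_{\partial K}\\
&+\frac{\alpha k^2}{h}\langle P\delta\ul u,P\delta\ul v\rangle_{\partial K}\Big].
\end{align*}
As usual, $\alpha$ is fixed large enough that, element by element,
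\begin{equation}\label{coer}
a(\ul v,\ul v)\simeq\tau\|v\|^2+\nu\tn{\ul v}^2,\qquad
\tn{\ul v}^2:=\sum_{K\in\Th}\big(\|Dv\|_K^2+h^{-1}\|\delta\ul v\|_{\partial K}^2\big).
\end{equation}
Such a choice is possible. Since $\tang((Dv)n)$ lies in the local facet space, the consistency terms involve only $P\delta\ul v$, and the inverse trace inequality absorbs them. The rest of the jump satisfies $\|(I-P)\tang\,v\|_{\partial K}^2\lesssim h\|Dv\|_K^2$ by scaling, because the left side vanishes on rigid motions.

\subsection{Static condensation}
By \eqref{split}, the $Q_h^o$ component of the pressure equals $-\lambda\dv u^o$. Eliminating it turns the velocity energy into
\[
a_\lambda(\ul v):=a(\ul v,\ul v)+\lambda\|\dv v^o\|^2 .
\]
For $\lambda=\infty$, the last term stands for the constraint $\dv v^o=0$. Eliminating $u^o$ as well leaves the system matrix
\[
\begin{bmatrix}\m A_g&\m B_g\\ \m B_g^T&-\lambda^{-1}\m M\end{bmatrix},
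\qquad
\m V^T\m A_g\m V=\min_{v^o\in V_h^o}a_\lambda\big((v^\partial+v^o,\widehat v)\big).
\]
Here $\m V$ is the coefficient vector of $(v^\partial,\widehat v)$, $\m M$ is the mass matrix of the piecewise constant pressures, and $\m B_g$ represents $-(p,\dv v^\partial)$.

The (negative) Schur complement is $\m S_g=\lambda^{-1}\m M+\m B_g^T\m A_g^{-1}\m B_g$. For $p\in\Qb_h$ with coefficient vector $\m P$, we have
\begin{equation}\label{schur}
\m P^T\m S_g\m P=\lambda^{-1}\|p\|^2+\sup_{\m V\ne0}\frac{(p,\dv v^\partial)^2}{\m V^T\m A_g\m V}
=\lambda^{-1}\|p\|^2+\sup_{0\ne\ul v\in\ul V_h}\frac{(p,\dv v)^2}{a_\lambda(\ul v)} .
\end{equation}
The second equality holds because $(p,\dv v^o)=0$.

\section{The block-diagonal preconditioner}\label{sec:prec}

The preconditioner is $\mathrm{diag}(\widetilde{\m A}_g^{-1},\widetilde{\m S}^{-1})$, with the blocks defined below. Both are analyzed with the same interpolation. For $z\in H^1_0(\Omega)^d$, let
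\[
\Pi z=(I_hz,\,P\,\tang\,z)\in V_h^\partial\times\widehat V_h,
\]
where $I_h$ is the canonical $\mathrm{BDM}_1$ interpolant, defined by the linear moments of $z\cdot n$ on the facets. It preserves facet fluxes, so
\begin{equation}\label{commute}
(q,\dv I_hz)=(q,\dv z)\qquad\text{for all }q\in\Qb_h .
\end{equation}
Both $I_h$ and $P$ reproduce constants. The trace and Poincar\'e inequalities on an element therefore give the standard bound
\[
h^{-1}\|z-I_hz\|_K+\|\nabla I_hz\|_K+h^{-1/2}\|\delta\Pi z\|_{\partial K}\lesssim\|\nabla z\|_K .
\]
Since $(I_hz)^o=0$, it follows from \eqref{coer} that, for every $\lambda$,
\begin{equation}\label{fortin}
a_\lambda(\Pi z)\lesssim\tau\|I_hz\|^2+\nu\|\nabla z\|^2\lesssim\tau\|z\|^2+(\nu+\tau h^2)\|\nabla z\|^2 .
\end{equation}

\subsection{The stiffness matrix $\m A_g$}
This subsection follows the usual auxiliary space argument \cite{Xu,Fu}. It is included to cover the whole preconditioner, and Section~\ref{sec:schur} does not depend on it.

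Let $\m A_0$ be the matrix of $\tau\|u_0\|^2+\nu\|\nabla u_0\|^2$ on the continuous piecewise linear fields $u_0$ that vanish on $\partial\Omega$. On these fields $I_hu_0=u_0$. Let $\m\Pi$ be the matrix of $\Pi$ on this space, and let $\m D_g$ be the diagonal of $\m A_g$.

\begin{theorem}[Velocity block]\label{thm:asp}
Let $\m B_0$ be symmetric with $\m B_0\simeq\m A_0^{-1}$, and set $\widetilde{\m A}_g^{-1}=\m D_g^{-1}+\m\Pi\m B_0\m\Pi^T$. Then $\widetilde{\m A}_g\simeq\m A_g$.
\end{theorem}

\begin{proof}
The Lagrange multiplier rule gives
\[
\m U^T\widetilde{\m A}_g\m U=\min_{\m U=\m R+\m\Pi\m U_0}\big(\m R^T\m D_g\m R+\m U_0^T\m B_0^{-1}\m U_0\big).
\]
We have $\m A_g\lesssim\m D_g$, since $\m A_g$ is a sum of semidefinite element matrices of bounded size. The first inequality in \eqref{fortin} gives $\m\Pi^T\m A_g\m\Pi\lesssim\m A_0$. Hence $\m A_g\lesssim\widetilde{\m A}_g$.

Conversely, let $\ul u=(u,\widehat u)$ attain the minimum defining $\m U^T\m A_g\m U$. Define $u_0$ by averaging the values of $u$ at each interior vertex. Then $\|u_0\|\lesssim\|u\|$ by scaling, and
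\[
\|\nabla u_0\|^2+h^{-2}\|u-u_0\|^2\lesssim\|\nabla u\|^2+h^{-1}\|\jmp u\|_{\Eh}^2\lesssim\|Du\|^2+h^{-1}\|\jmp u\|_{\Eh}^2\lesssim\tn{\ul u}^2,
\]
where $\jmp u$ is the trace on boundary facets. The first inequality is the nodal averaging estimate \cite{KP}, applied to the elementwise linear interpolant of $u$. The second is the piecewise Korn inequality \cite{Brenner}. The third holds because the normal jumps of $u$ vanish and $\widehat u$ is single-valued and zero on $\partial\Omega$.

The remainder $\m R$ represents $r=(u-u_0)^\partial$ and $\widehat r=P\,\tang(\widehat u-u_0)$. Each diagonal entry of $\m A_g$ is at most the $a$-energy of its basis function. Inverse inequalities and the stability of the bases thus give
\[
\m R^T\m D_g\m R\lesssim(\tau+\nu h^{-2})\|r\|^2+\nu h^{-1}\|\widehat r\|_{\Eh}^2\lesssim(\tau+\nu h^{-2})\|u-u_0\|^2+\nu\tn{\ul u}^2 .
\]
So both terms of this splitting are $\lesssim\tau\|u\|^2+\nu\tn{\ul u}^2\lesssim\m U^T\m A_g\m U$.
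\end{proof}

\subsection{The Schur complement $\m S_g$}\label{sec:schur}
We first merge two fields that have the same divergence.

\begin{lemma}\label{lem:glue}
Let $\tau\ge0$ and $\sigma>0$. Suppose that $v\in H^1_0(\Omega)^d$, that $w\in H(\mathrm{div};\Omega)$ has zero normal trace, and that $\dv v=\dv w$. Then there is $z\in H^1_0(\Omega)^d$ with $\dv z=\dv v$ and
\[
\tau\|z\|^2+\sigma\|\nabla z\|^2\le C\big(\tau\|w\|^2+\sigma\|\nabla v\|^2\big),
\]
where $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
If $\tau\le4\sigma$, take $z=v$ and use the Poincar\'e inequality. Otherwise let $t=\sqrt{\sigma/\tau}<1/2$. Extend all fields by zero, fix $0\le\rho\in C_c^\infty(B)$ with integral one, and set
\[
Gu(x)=\int_B u(x_t)\rho(y)\,dy,\qquad x_s:=\frac{x-sy}{1-s} .
\]
This is a dilation followed by convolution with $t^{-d}\rho(\cdot/t)$. Hence $Gu$ is smooth, has compact support in $\Omega$ by \eqref{star}, and is divergence-free whenever $u$ is divergence-free in $\mathbb R^d$. The latter is true of $w-v$, whose normal trace vanishes. Therefore
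\[
z:=v+G(w-v)=(v-Gv)+Gw
\]
belongs to $H^1_0(\Omega)^d$ and has the same divergence as $v$.

The substitution $x\mapsto x_s$ does not increase $L^2$ norms, so Minkowski's inequality gives
\begin{gather*}
\|Gw\|\le\|w\|,\qquad t\|\nabla Gw\|\le\|\nabla\rho\|_{L^1}\|w\|,\\
\|\nabla Gv\|\le2\|\nabla v\|,\qquad\|v-Gv\|\le2t\operatorname{diam}(\Omega)\|\nabla v\| .
\end{gather*}
In the second bound the derivative is put on the convolution kernel, and in the third it is put on $v$. For the fourth, assume by density that $v\in C_c^\infty(\Omega)^d$, and integrate
\[
\Big|\frac{d}{ds}v(x_s)\Big|=\frac{|\nabla v(x_s)(x_s-y)|}{1-s}\le2\operatorname{diam}(\Omega)\,|\nabla v(x_s)|
\]
over $0<s<t$. Together the four bounds give $\|z\|+t\|\nabla z\|\lesssim\|w\|+t\|\nabla v\|$. Now square and multiply by $\tau$.
\end{proof}

On $\Qb_h$, define the jump form $j$ and the operator $L$ by
\[
j(\varphi,q)=h^{-1}\langle\jmp\varphi,\jmp q\rangle_{\Eh^o}=(L\varphi,q).
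\]
The operator $L$ is symmetric and semidefinite, and its kernel consists of the constants. The pressure norm of \cite{FK} is
\begin{equation}\label{norm}
|p|_*^2=\lambda^{-1}\|p\|^2+\inf_{\substack{p=p_1+p_2\\ p_1,p_2\in\Qb_h}}\big(\nu^{-1}\|p_1\|^2+\tau^{-1}j(p_2,p_2)\big).
\end{equation}
For $\tau=0$, the part $p_2$ is required to be constant and its term is omitted.

\begin{theorem}[Schur complement norm]\label{thm:main}
For all $\mu>0$, $\tau\ge0$ and $0<\lambda\le\infty$,
\[
\m P^T\m S_g\m P\simeq|p|_*^2\qquad\text{for all }p\in\Qb_h .
\]
\end{theorem}

\begin{proof}
It suffices to compare the supremum in \eqref{schur} with the infimum in \eqref{norm}. Neither changes when a constant is added to $p$, so let $p\neq0$ have mean zero. Since $\tau+\nu L$ is invertible on $\Qb_{h,0}$, we can write
\[
p=\tau\varphi+\nu f,\qquad f=L\varphi,\qquad\varphi\in\Qb_{h,0},
\]
and set
\[
E:=(p,f)=\tau j(\varphi,\varphi)+\nu\|f\|^2>0 .
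\]

(a) \emph{The infimum equals $E$.} For any admissible splitting, the Cauchy--Schwarz inequality gives
\[
E=(p_1,f)+j(p_2,\varphi)\le\big(\nu^{-1}\|p_1\|^2+\tau^{-1}j(p_2,p_2)\big)^{1/2}E^{1/2}.
\]
Equality holds for $p_1=\nu f$ and $p_2=\tau\varphi$.

(b) \emph{The supremum is $\lesssim E$.} For $\ul v\in\ul V_h$, the divergence theorem, the inverse trace inequality and \eqref{coer} give
\[
(p,\dv v)=\tau\langle\jmp\varphi,v\cdot n\rangle_{\Eh^o}+\nu(f,\dv v)
\lesssim\tau j(\varphi,\varphi)^{1/2}\|v\|+\nu\|f\|\|Dv\|\lesssim E^{1/2}a_\lambda(\ul v)^{1/2}.
\]

(c) \emph{The supremum is $\gtrsim E$.} Let $w$ be the lowest order Raviart--Thomas field with $w\cdot n=h^{-1}\jmp\varphi$ on interior facets and $w\cdot n=0$ on $\partial\Omega$. Then $(q,\dv w)=j(\varphi,q)$ for all $q\in\Qb_h$, so $\dv w=f$. Scaling and the inverse inequality give
\[
\|w\|^2\lesssim j(\varphi,\varphi),\qquad h\|f\|\lesssim\|w\| .
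\]
Take $v$ from \eqref{lbb}, and take $z$ from Lemma~\ref{lem:glue} with $\sigma=\nu+\tau h^2$. By \eqref{commute}, $(p,\dv I_hz)=(p,f)=E$. By \eqref{fortin},
\[
a_\lambda(\Pi z)\lesssim\tau\|z\|^2+\sigma\|\nabla z\|^2\lesssim\tau\|w\|^2+(\nu+\tau h^2)\|f\|^2\lesssim E .
\]
Testing with $\Pi z$ completes the proof.
\end{proof}

It remains to express the norm by matrices. Let $\m N$ be the matrix of $j$, so that $L$ has the matrix $\m M^{-1}\m N$.

\begin{theorem}[Pressure block and its inverse]\label{thm:inv}
Assemble the pressure matrices on $\Qb_{h,0}$, the condensed pressure space of the scheme. If $\tau>0$ and $\lambda<\infty$, the space $\Qb_h$ may be used instead. Then
\[
\widetilde{\m S}:=\lambda^{-1}\m M+\m M(\tau\m M+2\mu\m N)^{-1}\m N
\]
is symmetric positive definite and satisfies $\m P^T\widetilde{\m S}\m P=|p|_*^2$. Its condition number relative to $\m S_g$ satisfies $\kappa(\widetilde{\m S}^{-1}\m S_g)\simeq1$, and
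\[
\widetilde{\m S}^{-1}=\frac{2\mu\lambda}{2\mu+\lambda}\m M^{-1}+\tau\Big(\frac{\lambda}{2\mu+\lambda}\Big)^2\Big(\frac{\tau}{2\mu+\lambda}\m M+\m N\Big)^{-1}.
\]
For $\lambda=\infty$, this reads $\widetilde{\m S}^{-1}=2\mu\m M^{-1}+\tau\m N^{-1}$.
\end{theorem}

\begin{proof}
By step (a), the infimum in \eqref{norm} equals $(p,(\tau+\nu L)^{-1}Lp)$ for $p\in\Qb_{h,0}$. If $\tau>0$, both sides ignore constants, so the identity holds on $\Qb_h$. Thus $|p|_*^2$ is the quadratic form of the symmetric operator $\lambda^{-1}+(\tau+\nu L)^{-1}L$, and the matrix of this form is $\widetilde{\m S}$.

Each eigenvalue $\theta$ of $L$ gives this operator the eigenvalue $\lambda^{-1}+\theta/(\tau+\nu\theta)$, which is positive under the stated assumptions. Its reciprocal is
\[
\frac{\lambda(\tau+\nu\theta)}{\tau+(\nu+\lambda)\theta}
=\frac{\nu\lambda}{\nu+\lambda}+\tau\Big(\frac{\lambda}{\nu+\lambda}\Big)^2\Big(\frac{\tau}{\nu+\lambda}+\theta\Big)^{-1},
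\]
or $\nu+\tau/\theta$ if $\lambda=\infty$. This proves the formula for the inverse. The condition number bound is Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:asp} and~\ref{thm:main} correspond to Theorems 3.1 and 3.2 of \cite{FK}, and Theorem~\ref{thm:inv} to Theorems 3.3 and 3.4 there. The preconditioner is unchanged, so we refer to \cite{FK} for numerical experiments.
\end{remark}

\section{Conclusion}\label{sec:end}
For the constant-coefficient Dirichlet problem on quasi-uniform meshes of a polytope that is star-shaped with respect to a ball, both blocks of the Fu--Kuang preconditioner are uniform in $h$, $\mu$, $\tau$ and $\lambda$. The Schur complement estimate rests on the splitting $p=\tau\varphi+\nu L\varphi$ and the single test velocity $\Pi\big(v+G(w-v)\big)$. Beyond the Poincar\'e inequality and local finite element estimates, its only input is the classical inf-sup condition.

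\end{document}
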